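# Estimation Error: Worst-Case Tails and a 3 dB Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the error $W=X-\mathbb E[X|Y]$ can be when an arbitrary random vector $X\in\mathbb R^n$ is observed as $Y=X+\sigma Z$, with $Z$ standard Gaussian. The mean of $|W|^2$ never exceeds the noise energy $n\sigma^2$, but the known prior-free bounds make large values exponentially unlikely only above $4n\sigma^2$. We show that the true threshold is $2n\sigma^2$.

The first part of the paper solves an extremal problem for exponential moments of the posterior. It yields $\mathbb P[|W|>\sigma(\sqrt{2n}+t)]\le e^{-t^2/8}$ for every prior, and neither the $2$ nor the $8$ can be improved. The second part concerns the largest probability, over all priors, that $|W|^2>\rho n\sigma^2$. It tends to one for $\rho<1$, has exact order $n^{-1/2}$ for $1<\rho<2$, and is exponentially small for $\rho>2$, with an exponent that we determine within a factor $4/3$. Finally, for every sequence of priors, the threshold for posterior sampling is exactly twice the threshold for the posterior variance.

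## I. Introduction

Let a random vector $X\in\mathbb R^n$ be observed through
$$Y=X+\sigma Z,$$
where $Z\sim\mathcal N(0,I)$ is independent of $X$ and $\sigma>0$. The error of the conditional mean and its normalized version are
$$W=X-\mathbb E[X|Y],\qquad \mathcal E_\sigma=W/\sigma .$$
The posterior has Gaussian tails, so no moment assumption on $X$ is needed.

Barletta, Dytso and Shamai [1] proposed studying the distribution of $W$, motivated by the risk of extreme errors. For scalar $X$ they found its density. For mixtures of discrete and absolutely continuous priors, they showed that as $\sigma\to0$, $\mathcal E_\sigma$ tends to $0$ on the discrete part and to $-Z$ on the continuous part. In these limits the error is never larger than the noise.

We ask how likely a large error can be when nothing is assumed about the prior. The object of study is
$$\mathsf T_n(\rho)=\sup_{P_X}\ \mathbb P\big[|\mathcal E_\sigma|^2>\rho n\big],\tag{1}$$
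which by scaling does not depend on $\sigma$.

The trivial estimate $Y$ has an exponentially small tail for every $\rho>1$. The conditional mean does not share this property. It can be almost 3 dB worse than $Y$ with probability of order $n^{-1/2}$. Beyond 3 dB, its tail is exponentially small for all priors at once.

### A. Definitions and Notation

We write $|\cdot|$ for the Euclidean norm and $\phi$ for the density of $Z$. Logarithms are natural. After rescaling $X$, we take $\sigma=1$ and write $\mathcal E=\mathcal E_1$. Let $f$ be the density of $Y$, and put
$$m(y)=\mathbb E[Z|Y=y],\qquad A(y)=\mathsf{Cov}(Z|Y=y),\qquad \mathcal V(y)=\operatorname{tr}A(y).$$
An omitted argument is $Y$.

Let $X'$ be a posterior sample: given $Y$, it is an independent copy of $X$. Set $Z'=Y-X'$, which is standard Gaussian, and $\mathcal D=X-X'=Z'-Z$. Then
$$\mathcal E=m-Z=\mathbb E[\mathcal D|X,Z],\qquad \mathcal V=\mathbb E\big[|\mathcal E|^2\big|Y\big]=\tfrac12\mathbb E\big[|\mathcal D|^2\big|Y\big].\tag{2}$$
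Completing the square gives
$$\mathbb E[e^{-t\cdot Z}|Y=y]=e^{|t|^2/2}\,\frac{f(y+t)}{f(y)}.\tag{3}$$
We also use the standard identities (see [2])
$$m=-\nabla\log f,\qquad \nabla m=I-A,\qquad \mathcal V+|m|^2=\mathbb E\big[|Z|^2\big|Y\big].\tag{4}$$

### B. Paper Outline and Contributions

1. Section II studies exponential moments.
   - Theorem 1 shows that Gaussian priors of large variance are extremal for a square-root exponential moment of $\mathcal D$.
   - Corollary 1 deduces non-asymptotic tail bounds for every prior.
2. Section III studies $\mathsf T_n(\rho)$.
   - Theorems 2 and 3 treat $\rho<2$ and $\rho>2$.
   - Corollary 2 finds the asymptotically best constants in the moment bounds of [3], [4].
3. Section IV, Theorem 4, gives the version of the threshold that applies to a given sequence of priors.

The constructions of unfavorable priors and the proof of Theorem 4 are in the appendices.

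### C. Related Literature

The closest prior-free results are the moment bounds of Guo, Wu, Shamai and Verdú [3, Prop. 5] and their vector versions in [4, Sec. V-A]. They rest on $|\mathcal E|\le|Z|+|m|$, which loses a factor $2$ in norm and gives the threshold $\rho=4$. Ghasemzadeh, Barletta and Dytso [5] study the scalar tail probability minimized over estimators. Here the estimator is fixed and the prior varies.

By (2), posterior sampling costs 3 dB on average, a fact that underlies the perception-distortion bound of [6]. Concentration of overlaps such as $Z\cdot Z'/n$ is known for general Bayesian models after a small perturbation [7]. Talagrand's positivity principle (see [8]) rules out negative overlaps in perturbed spin glasses. These statements concern typical behavior, whereas the threshold in (1) is determined by rare events.

Several ideas below are borrowed. The auxiliary noise in Proposition 1 comes from Ozarow's converse for multiple descriptions [9]. Inequalities of the same $L^1\times L^1\to L^{1/2}$ form, for averages over balls and with dimension-dependent constants, appear in [10], [11]. Our lower bounds use random infinite constellations [12], [13], the phase transition of random codes [14], and Lenz's configuration from the unit distance problem [15]. Concentration of $\log f(Y)$ given $X$ was used in [16].

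## II. On the Exponential Moments of the Estimation Error

### A. On a Bilinear Gaussian Average

**Proposition 1.** *Suppose that $f$ is a probability density on $\mathbb R^n$ and $T$ is a centered Gaussian vector, possibly degenerate. Then*
$$\int\sqrt{\mathbb E[f(y+T)f(y-T)]}\,dy\le1 .$$

*Proof.* Let $B(y)=\mathbb E[f(y+T)f(y-T)]$, and let $S$ be an independent copy of $T$. The vectors $S+T$ and $S-T$ are independent, and each has the law of $\sqrt2\,T$. Therefore
$$\mathbb E[B(y+S)]=\big(\mathbb E[f(y+\sqrt2\,T)]\big)^2 .$$
Translation invariance of Lebesgue measure and Jensen's inequality give
$$\int\sqrt{B(y)}\,dy=\int\mathbb E\sqrt{B(y+S)}\,dy\le\int\mathbb E[f(y+\sqrt2\,T)]\,dy=1 .\qquad\blacksquare$$

### B. Characterization of the Largest Exponential Moment

**Theorem 1.** *Suppose that $M$ is a symmetric matrix with $0\preceq M\prec I/4$. Then*
$$\sup_{P_X}\ \mathbb E\Big[\sqrt{\mathbb E\big[e^{\mathcal D^{\mathsf T}M\mathcal D}\,\big|\,Y\big]}\,\Big]=\det(I-4M)^{-1/4}.\tag{5}$$

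*Proof.* Let $G\sim\mathcal N(0,2M)$, so that $e^{d^{\mathsf T}Md}=\mathbb E[e^{G\cdot d}]$ for every $d\in\mathbb R^n$. Since $Z$ and $Z'$ are independent given $Y$, (3) yields
$$\mathbb E\big[e^{\mathcal D^{\mathsf T}M\mathcal D}\,\big|\,Y=y\big]=\frac{\mathbb E\big[e^{|G|^2}f(y+G)f(y-G)\big]}{f(y)^2}.$$
Weighting the law of $G$ by $e^{|G|^2}$ gives $\det(I-4M)^{-1/2}$ times the law of $T\sim\mathcal N(0,2M(I-4M)^{-1})$. Hence the expectation in (5) equals
$$\det(I-4M)^{-1/4}\int\sqrt{\mathbb E[f(y+T)f(y-T)]}\,dy,$$
and Proposition 1 proves the upper bound.

If $X\sim\mathcal N(0,sI)$, then $\mathcal D\sim\mathcal N(0,\frac{2s}{1+s}I)$ independently of $Y$. Letting $s\to\infty$ gives equality in (5). $\blacksquare$

For $\rho\ge2$, define
$$R(\rho)=\frac14\Big(\frac\rho2-1-\log\frac\rho2\Big).$$

**Corollary 1.** *For every $n$, every prior and $0\preceq M\prec I/8$,*
$$\mathbb E\big[e^{\mathcal E^{\mathsf T}M\mathcal E}\big]\le\mathbb E\big[e^{\mathcal D^{\mathsf T}M\mathcal D}\big]\le\det(I-8M)^{-1/4}.\tag{6}$$
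*Consequently, for $\rho\ge2$ and $t\ge0$,*
$$\mathbb P\big[|\mathcal E|^2>\rho n\big]\le e^{-nR(\rho)},\qquad \mathbb P\big[|\mathcal E|>\sqrt{2n}+t\big]\le e^{-t^2/8}.\tag{7}$$
*Both tail bounds also hold for $\mathcal D$.*

*Proof.* The first inequality in (6) follows from (2) and convexity. The second follows from the conditional Cauchy–Schwarz inequality and Theorem 1 applied to $2M$.

Markov's inequality with $M=\frac18(1-2/\rho)I$ gives the first bound in (7). If $\rho n=(\sqrt{2n}+t)^2$, then
$$nR(\rho)=\frac{t^2}8+\frac n2\Big(\frac t{\sqrt{2n}}-\log\Big(1+\frac t{\sqrt{2n}}\Big)\Big)\ge\frac{t^2}8,$$
which gives the second. $\blacksquare$

**Remark 1.** For $M=\lambda I$, the right side of (6) is the moment generating function of $4\chi^2_{n/2}$. The triangle inequality gives that of $4\chi^2_n$. Thus (6) keeps the factor $2$ in amplitude but halves the dimension.

**Example.** Let $X=\pm\frac d2e_1$ with equal probabilities, so that the posterior odds are $e^{dY_1}$. The event $\{X=\frac d2e_1,\ Y_1<-1\}$ shows that
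$$\mathbb P\big[|\mathcal E|\ge d-1\big]\ge e^{-d^2/8-O(d)},\qquad d\to\infty .\tag{8}$$
So the constant $8$ in (7) is optimal in every dimension.

The event $|Y_1|\le1$ also has probability at least $e^{-d^2/8-O(d)}$, and on it $\mathbb P[X\ne X'|Y]\ge e^{-d}/2$. Suppose the square root in (5) is replaced by a power $\alpha>1/2$. Then the supremum is infinite for $M=\lambda I$ with $1/(8\alpha)<\lambda<1/4$. So the square root is optimal as well.

## III. On the Worst-Case Tail $\mathsf T_n(\rho)$

Table I collects the results of this section.

**Table I.** The probability of a squared error above $\rho n\sigma^2$, as $n\to\infty$.

| Range | Estimate $Y$ | Conditional mean, worst prior | Priors giving the lower bound |
|---|---|---|---|
| $\rho<1$ | $\to1$ | $\to1$ | Gaussian |
| $1<\rho<2$ | $e^{-\Theta(n)}$ | $\Theta(n^{-1/2})$ | random constellation at capacity |
| $\rho>2$ | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ | sparser constellation, or two spheres |

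The first row follows from $X\sim\mathcal N(0,sI)$ with $s$ large, for which $\mathcal E\sim\mathcal N(0,\frac s{1+s}I)$.

### A. Errors Below the Threshold

We need two lemmas. The first passes exponential bounds to conditional expectations.

**Lemma 1.** *Suppose that $\mathbb E[U^2]\le Cn^2$ and $\mathcal G$ is a $\sigma$-field. Then, for $r\in\mathbb R$ and $\delta>0$,*
$$\mathbb P\big[\mathbb E[U|\mathcal G]>(r+\delta)n\big]\le\delta^{-1}(\sqrt C+|r|)\,\mathbb P[U>rn]^{1/2}.$$

*Proof.* On the event in question, $\mathbb E[(U-rn)_+|\mathcal G]>\delta n$. Apply the Markov and Cauchy–Schwarz inequalities. $\blacksquare$

**Lemma 2.** *Suppose that $h\ge0$ is continuous with compact support, and put $q=|m|^2/n$. Then, uniformly over priors,*
$$\mathbb E\big[h(q)\,m^{\mathsf T}Am\big]\le\Big(\frac1{2\sqrt\pi}\int h+o(1)\Big)n^{3/2}.$$

*Proof.* Let $g(x)=\int_0^xh$. By (4),
$$\operatorname{div}\big(f\,g(q)\,m\big)=f\Big(g(q)\big(n-\mathcal V-|m|^2\big)+\frac2n\,h(q)\,m^{\mathsf T}(I-A)m\Big).$$
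The vector field is $C^1$ and integrable, and its divergence is integrable. The divergence therefore integrates to zero. Using (4) again,
$$\mathbb E\big[h(q)\,m^{\mathsf T}Am\big]=\frac n2\,\mathbb E\big[g(q)(n-|Z|^2)\big]+n\,\mathbb E[q\,h(q)].$$
The last term is $O(n)$, and $0\le g\le\int h$. Finally, $\mathbb E[(n-|Z|^2)_+]\sim\sqrt{n/\pi}$ by the central limit theorem and uniform integrability. $\blacksquare$

**Theorem 2.** *Suppose that $1<\rho<2$. Then*
$$\frac1{\sqrt{\rho-1}}-1\le\liminf_{n\to\infty}\sqrt{\pi n}\,\mathsf T_n(\rho)\le\limsup_{n\to\infty}\sqrt{\pi n}\,\mathsf T_n(\rho)\le\frac{2-\rho}{\rho(\rho-1)}.\tag{9}$$

Both sides of (9) are asymptotic to $(2-\rho)/2$ as $\rho\uparrow2$. The lower bound shows that $\sqrt{2n}$ in (7) cannot be replaced by $\sqrt{\rho n}$ for any $\rho<2$.

*Proof.* The lower bound is proved in Appendix A. For the upper bound, put $\epsilon=\rho-1$, fix $0<\delta<\epsilon/4$, and set $q=|m|^2/n$ and $u=m\cdot Z/n$.

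Since $2Z\cdot Z'=|Z|^2+|Z'|^2-|\mathcal D|^2$, Corollary 1 and chi-square bounds show that $\mathbb P[Z\cdot Z'<-\delta n/2]$ is exponentially small, uniformly over priors. Also $nu=\mathbb E[Z\cdot Z'|X,Z]$ and $nq\le\mathbb E[|Z|^2|Y]$. By Lemma 1, the inequalities
$$|Z|^2\le(1+\delta)n,\qquad q\le1+\delta,\qquad u\ge-\delta\tag{10}$$
fail with probability at most $Ce^{-cn}$, where $C,c>0$ depend only on $\delta$.

We have $|\mathcal E|^2=|Z|^2+n(q-2u)$. If (10) holds and $|\mathcal E|^2>\rho n$, then $q-2u>\epsilon-\delta$, and therefore
$$q\in[\epsilon-3\delta,\,1+\delta],\qquad q-u>\frac{q+\epsilon-\delta}2 .$$
Given $Y$, the variable $u$ has mean $q$ and variance $m^{\mathsf T}Am/n^2$. Choose $h$ as in Lemma 2 with $h(x)\ge4(x+\epsilon-\delta)^{-2}$ on $[\epsilon-3\delta,1+\delta]$. The conditional Chebyshev inequality gives
$$\mathbb P\big[|\mathcal E|^2>\rho n\big]\le Ce^{-cn}+\frac{\mathbb E[h(q)\,m^{\mathsf T}Am]}{n^2}\le\frac{\frac12\int h+o(1)}{\sqrt{\pi n}}.$$
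Take the infimum over $h$ and let $\delta\to0$. The resulting constant is
$$\int_\epsilon^1\frac{2\,dx}{(x+\epsilon)^2}=\frac{1-\epsilon}{\epsilon(1+\epsilon)}=\frac{2-\rho}{\rho(\rho-1)}.\qquad\blacksquare$$

### B. Errors Above the Threshold

**Theorem 3.** *Suppose that $\rho>2$. Then the limit $\mathsf E(\rho)=\lim_{n\to\infty}-\frac1n\log\mathsf T_n(\rho)$ exists, and*
$$R(\rho)\le\mathsf E(\rho)\le\min\Big\{\tfrac43R(\rho),\ R(\rho)+\tfrac43\Big\}.\tag{11}$$
*In particular, $\mathsf E(\rho)=\Theta((\rho-2)^2)$ as $\rho\downarrow2$, and*
$$\mathsf E(\rho)=\frac\rho8-\frac14\log\rho+O(1)\qquad\text{as }\rho\to\infty .$$

*Proof.* Product priors give $\mathsf T_{n+k}(\rho)\ge\mathsf T_n(\rho)\mathsf T_k(\rho)>0$, so the limit exists by Fekete's lemma. The first inequality in (11) is (7). The second is proved in Appendix B. $\blacksquare$

The term $\frac14\log\rho$ shows that the halved dimension in Remark 1 also governs the far tail.

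### C. Moments

For $p\ge1$, let
$$K_{n,p}=\sup_{P_X}\Big(\frac{\mathbb E|\mathcal E|^p}{\mathbb E|Z|^p}\Big)^{1/p}.$$
The argument of [3], [4] gives $K_{n,p}\le2$, and Gaussian priors give $K_{n,p}\ge1$.

**Corollary 2.** *Suppose that $n\to\infty$ and $p=p_n\ge1$.*

- *If $p=o(n)$ and $p/\log n\to\beta\in[0,\infty]$, then $K_{n,p}\to\max\{1,\sqrt2\,e^{-1/(2\beta)}\}$. This is read as $1$ for $\beta=0$ and as $\sqrt2$ for $\beta=\infty$.*
- *If $p/n\to\infty$, then $K_{n,p}\to2$.*

*Proof.* In the first case, $(\mathbb E|Z|^p)^{1/p}\sim\sqrt n$, and the same holds for $2p$. Split $\mathbb E|\mathcal E|^p$ at $|\mathcal E|^2=(1+\delta)n$ and $|\mathcal E|^2=(2+\delta)n$. Bound the middle part by Theorem 2. Bound the last part by Cauchy–Schwarz, (7) and $K_{n,2p}\le2$. For large $n$ this gives
$$n^{-p/2}\,\mathbb E|\mathcal E|^p\le(1+\delta)^{p/2}+C_\delta\, n^{-1/2}(2+\delta)^{p/2}+3^pe^{-c_\delta n}.$$
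Conversely, Theorem 2 supplies priors for which the left side is at least $c_\delta n^{-1/2}(2-\delta)^{p/2}$. Take $p$-th roots, let $n\to\infty$, and then let $\delta\to0$.

In the second case, Stirling's formula gives $(\mathbb E|Z|^p)^{1/p}\sim\sqrt{p/e}$. Apply (8) with $d=2\sqrt p$. $\blacksquare$

## IV. On the Threshold for a Given Sequence of Priors

Fix a prior in each dimension. Call a sequence of events *negligible* if their probabilities are at most $e^{-cn}$ for some $c>0$ and all large $n$. For random variables $U=(U_n)$, define
$$\overline\theta(U)=\inf\{r:\{U_n>rn\}\text{ is negligible}\},\qquad \underline\theta(U)=\sup\{r:\{U_n<rn\}\text{ is negligible}\}.$$
Put $\overline v=\overline\theta(\mathcal V)$ and $\underline v=\underline\theta(\mathcal V)$. By (4) and Lemma 1, $0\le\underline v\le\overline v\le1$.

**Theorem 4.** *For every sequence of priors,*
$$\overline\theta(|\mathcal D|^2)=2\overline v,\qquad \underline\theta(|\mathcal D|^2)=2\underline v,\tag{12}$$
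*and*
$$\overline v\le\overline\theta(|\mathcal E|^2)\le2\overline v-\underline v .\tag{13}$$

*Proof.* See Appendix C. $\blacksquare$

Thus the squared error can exceed the upper threshold of the posterior variance by at most the spread $\overline v-\underline v$, apart from negligible events.

**Example.** If $X$ has i.i.d. coordinates with a fixed law, then $\underline v=\overline v$ is the scalar MMSE, and the two bounds in (13) coincide. At the other extreme, Theorem 2 provides $\rho_n\uparrow2$ and priors with $\mathbb P[|\mathcal E|^2>\rho_nn]\ge1/n$ for large $n$. For these priors (13) forces $\overline v=1$ and $\underline v=0$, and its upper bound is attained.

**Example.** Suppose that $|X|^2\le nP$, and put $\alpha=P/(1+P)$. Then $\mathcal V\le\mathbb E[|X-\alpha Y|^2|Y]$, and the upper threshold of $|X-\alpha Y|^2$ is at most $(1-\alpha)^2P+\alpha^2=\alpha$. Lemma 1 gives $\overline v\le\alpha$. Hence $\overline\theta(|\mathcal E|^2)\le2P/(1+P)$, which is twice the Gaussian MMSE.

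## V. Conclusion

In Gaussian noise, errors of the conditional mean become exponentially unlikely for all priors exactly at twice the noise energy. Between one and two times the noise energy, their worst-case probability has order $n^{-1/2}$.

The extremal value (5), the threshold and the identities (12) are exact. The constant in (9) and the exponent in (11) are bounded on both sides but are not determined. The proofs use Gaussian noise in an essential way, and we do not know the threshold for other additive noises.

## Appendix A: Random Constellations and the Lower Bound in Theorem 2

**Lemma 3.** *Suppose that $Z_0\sim\mathcal N(0,I)$ and that $\{Z_i\}_{i\ge1}$ is an independent Poisson process on $\mathbb R^n$ with constant intensity $\eta>0$. Put*
$$m^*=\frac{\sum_{i\ge0}Z_i\,\phi(Z_i)}{\sum_{i\ge0}\phi(Z_i)}.$$
*Then $\mathsf T_n(\rho)\ge\mathbb P[|m^*-Z_0|^2>\rho n]$.*

*Proof.* Keep $n$ fixed. Draw $x_0,\dots,x_N$ independently and uniformly from a cube of volume $N/\eta$, and let the prior be uniform on these points. The tail probability averaged over the draw is at most $\mathsf T_n(\rho)$. By symmetry, we may compute this average with $Y=x_0+Z_0$.

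Given $(x_0,Z_0)$, the vectors $Y-x_i$, $i\ge1$, are independent and uniform on a cube $Q_N$. This cube contains any fixed ball with probability tending to one. With $\psi(z)=\phi(z)(1,z)$, the conditional characteristic function of $\sum_{i=1}^N\psi(Y-x_i)$ is
$$\Big(1+\frac\eta N\int_{Q_N}\big(e^{\mathrm i\xi\cdot\psi(z)}-1\big)dz\Big)^N .$$
It converges in probability to $\exp\big(\eta\int(e^{\mathrm i\xi\cdot\psi}-1)\big)$, the characteristic function of $\sum_{i\ge1}\psi(Z_i)$. By Bayes' formula and continuous mapping, $\mathcal E$ converges in distribution to $m^*-Z_0$. The portmanteau theorem for open sets completes the proof. $\blacksquare$

To prove the lower bound in (9), take $\eta=(2\pi e)^{-n/2}$ and define the weights
$$w_i=\phi(Z_i)/\eta=e^{(n-|Z_i|^2)/2}.$$
Let $k_n$ be the density of $\log w_0$. Stirling's formula for the gamma density gives $\sup k_n=O(n^{-1/2})$, and $\sqrt{\pi n}\,k_n\to1$ uniformly on compact sets.

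Since $\eta\,dz=\phi(z)\,dz/w$, the weights $\{w_i\}_{i\ge1}$ form a Poisson process with intensity
$$k_n(\log w)\,w^{-2}\,dw.$$
The directions of the points are independent and uniform.

Fix $a\in(\sqrt{\rho-1},1)$, put $b=a/(2(1-a))$, and fix $B>b$. Consider two independent events.

- The weight $w_0$ is at most $1/n$. The probability tends to $1/2$.
- Exactly one Poisson point, say $Z_1$, has weight above $b$, and $w_1\le B$. The probability is $(b^{-1}-B^{-1}+o(1))/\sqrt{\pi n}$.

The Poisson points of weight at most $b$ are independent of both events. Let $S=\sum w_i$ and $H=\sum w_iZ_i$, summed over these points. Campbell's formulas give $\mathbb E[H]=0$ and
$$\mathbb E[S]=\mathbb P[w_0\le b]\to\tfrac12,\qquad \mathsf{Var}(S)=\int_0^bk_n(\log w)\,dw\to0,$$
$$\mathbb E|H|^2=\int_0^b(n-2\log w)\,k_n(\log w)\,dw=O(\sqrt n).$$

Now condition on the two events. In probability, $|Z_0|^2/n\to1$, $|Z_1|^2/n\to1$, $Z_0\cdot Z_1/n\to0$, and
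$$m^*=\frac{w_0Z_0+w_1Z_1+H}{w_0+w_1+S}=\frac{w_1}{w_1+1/2}\,Z_1+o(\sqrt n).$$
The coefficient of $Z_1$ is at least $a$, and $1+a^2>\rho$. So $|m^*-Z_0|^2>\rho n$ with conditional probability tending to one. By Lemma 3,
$$\liminf_{n\to\infty}\sqrt{\pi n}\,\mathsf T_n(\rho)\ge\frac12\Big(\frac1b-\frac1B\Big)=\frac1a-1-\frac1{2B}.$$
Let $B\to\infty$ and $a\downarrow\sqrt{\rho-1}$. $\blacksquare$

## Appendix B: Proof of the Upper Bounds on the Exponent in Theorem 3

### A. A Sparse Constellation

For $c\in(0,1)$, put
$$r^2=\frac{1+c}{1-c},\qquad \rho_c=2r^2(1+c).$$
In Lemma 3, let $1/\eta$ be the volume of the ball of radius $r\sqrt n$ about the origin. Consider three events.

1. The ball contains exactly one Poisson point $Z_1$, and $r^2n-|Z_1|^2\in[2\sqrt n,4\sqrt n]$. Comparing volumes, the probability is $e^{-O(\sqrt n)}$.

2. The Poisson points outside the ball satisfy $\sum(1+|Z_i|)e^{(r^2n-|Z_i|^2)/2}\le n$. To bound the mean of this sum, substitute $x=(|z|^2-r^2n)/2$ and use $(|z|/(r\sqrt n))^n\le e^{x/r^2}$. The mean is at most $2\sqrt n\int_0^\infty e^{-x(1-r^{-2})}dx=O(\sqrt n)$. So this event has probability tending to one, and it is independent of the first.

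3. We have $r^2n\le|Z_0|^2\le2r^2n$ and $Z_0\cdot Z_1\le-c|Z_0||Z_1|$. Given the Poisson process, the standard chi-square and spherical cap asymptotics give probability $e^{-nJ(c)+o(n)}$, where
$$J(c)=\frac{r^2-1-\log r^2}2-\frac{\log(1-c^2)}2=\frac c{1-c}-\log(1+c).$$

Measure weights in units of $(2\pi)^{-n/2}e^{-r^2n/2}$. On the three events, $Z_1$ has weight at least $e^{\sqrt n}$ and $Z_0$ has weight at most $1$. Hence $m^*=Z_1+o(1)$, and
$$|m^*-Z_0|^2\ge(\rho_c-o(1))\,n .$$
Thus $\mathsf E(\rho)\le J(c)$ whenever $\rho<\rho_c$. The map $c\mapsto\rho_c$ increases continuously from $2$ to $\infty$, and $J$ is continuous. It follows that $\mathsf E(\rho_c)\le J(c)$.

Both $J(c)$ and $R(\rho_c)$ vanish at $c=0$, and
$$\frac{dJ}{d\rho_c}=\frac c{2(1+c)^2},\qquad R'(\rho_c)=\frac{c(3+c)}{8(1+c)^2}.$$
The ratio of these derivatives is $4/(3+c)\le4/3$. Therefore $\mathsf E\le\frac43R$.

### B. Two Orthogonal Spheres

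Let $n=2k$, $a=\sqrt{\rho+3}$ and $u=a/2>1$. Let $X$ be uniform on the union of the two centered spheres of radius $a\sqrt k$ in $\mathbb R^k\times\{0\}$ and $\{0\}\times\mathbb R^k$. Write $Y=(Y_1,Y_2)$ and $Z=(N_1,N_2)$.

Put $\Psi(s)=\mathbb E[e^{s\Theta_1}]$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^k$, and let $b=\Psi'/\Psi$. The $j$-th sphere has posterior weight proportional to $\Psi(s_j)$, where $s_j=a\sqrt k\,|Y_j|$. The posterior mean within that sphere has length $a\sqrt k\,b(s_j)$.

We claim that
$$b(s)\ge1-k/s,\qquad s>0.\tag{14}$$
The inequality is strict for $s\le k$, because $b>0$. The function $\Psi(|y|)$ equals its own Laplacian, so $b'=1-b^2-(k-1)b/s$. At a first point $s>k$ of equality in (14), we would have
$$b'=\frac{k+1}s-\frac k{s^2}>\frac k{s^2}.$$
This is impossible at a first contact from above, which proves (14).

Consider the event that $X=(a\sqrt k\,\omega,0)$ for some unit vector $\omega$, and
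$$-\frac{N_1\cdot\omega}{\sqrt k}\in[u,u+1],\qquad |N_1-(N_1\cdot\omega)\omega|^2\le2k,\qquad |N_2|^2\ge(u^2+3)k.$$
The three noise conditions are independent given $X$. The event has probability
$$\exp\Big(-k\Big[u^2+1-\tfrac12\log(u^2+3)\Big]+o(k)\Big).$$

On this event, $s_1\le ak\sqrt{u^2+2}$ and $s_2\ge ak\sqrt{u^2+3}$. By (14), $b\ge1-2/a^2>0$ on $[aku,\infty)$. So $\Psi(s_2)/\Psi(s_1)$ grows exponentially in $k$, and the posterior concentrates on the wrong sphere. By orthogonality,
$$|\mathcal E|^2\ge a^2k\big(1+(1-2/a^2)^2\big)-o(1)\ge(a^2-2)n-o(1)>\rho n$$
for large $n$. Consequently,
$$\mathsf E(\rho)\le\frac{\rho+7}8-\frac14\log\frac{\rho+15}4\le R(\rho)+\frac98+\frac{\log2}4<R(\rho)+\frac43 .\qquad\blacksquare$$

## Appendix C: Proof of Theorem 4

Lemma 1, applied with both signs, and (2) give
$$\overline\theta(|\mathcal D|^2)\ge2\overline v,\qquad \underline\theta(|\mathcal D|^2)\le2\underline v,\qquad \overline\theta(|\mathcal E|^2)\ge\overline v .$$
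For the remaining inequalities, it suffices to show that for each $\delta\in(0,1)$, outside a negligible event,
$$1-\overline v-6\delta\le\frac{Z\cdot Z'}n\le1-\underline v+6\delta .\tag{15}$$
Indeed, (12) then follows from $|\mathcal D|^2=|Z|^2+|Z'|^2-2Z\cdot Z'$. Likewise, (13) follows from Lemma 1 and
$$|\mathcal E|^2=|Z|^2-2\,\mathbb E[Z\cdot Z'|X,Z]+\mathbb E\big[|Z|^2\big|Y\big]-\mathcal V .$$

To prove (15), we rescale the noise while keeping the functions $f$, $m$ and $\mathcal V$ fixed. For $|r-1|\le\epsilon\le1/10$, put
$$Y_r=X+rZ,\qquad F_r=\log f(Y_r).$$
The likelihood ratio of $rZ$ with respect to $Z$ has second moment $(1-(r^2-1)^2)^{-n/2}$. By Cauchy–Schwarz, for every $g\ge0$,
$$\mathbb E[g(Y_r)]\le e^{2\epsilon^2n}\,\mathbb E[g(Y)^2]^{1/2}.\tag{16}$$
Also $\mathbb E[e^{|Z|^2/2}|Y=y]\le1/f(y)$, so $\mathcal V(y)+|m(y)|^2\le-2\log f(y)$. For a fixed prior the right side grows at most quadratically. This justifies the differentiation and integration by parts below.

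*Step 1: Concentration of $F_r$.* The Maurey–Pisier inequality [17, Thm. 2.2] states that, for smooth integrable $F$,
$$\mathbb E\,e^{F(Z)-\mathbb EF(Z)}\le\mathbb E\,e^{\pi^2|\nabla F(Z)|^2/8}.$$
Apply it conditionally on $X$. For $|s|\le1/4$,
$$\mathbb E\,e^{s(F_r-\mathbb E[F_r|X])}\le\mathbb E\,e^{2s^2|m(Y_r)|^2}\le\big(\mathbb E\,e^{|m(Y_r)|^2/8}\big)^{16s^2}\le e^{4s^2n}.$$
The last step uses (16) and $\mathbb E\,e^{|m(Y)|^2/4}\le\mathbb E\,e^{|Z|^2/4}=2^{n/2}$. Hence
$$\mathbb P\big[|F_r-\mathbb E[F_r|X]|>\epsilon\delta n\big]\le2e^{-\epsilon^2\delta^2n/16}.\tag{17}$$

*Step 2: The conditional mean of $F_r$.* Gaussian integration by parts and (4) give
$$\frac d{dr}\mathbb E[F_r|X]=-\mathbb E[Z\cdot m(Y_r)|X]=-r\big(n-\mathbb E[\mathcal V(Y_r)|X]\big).\tag{18}$$
Let $g(y)$ be the distance from $\mathcal V(y)$ to the interval $[(\underline v-\delta)n,(\overline v+\delta)n]$. The event $g(Y)>0$ is negligible and $\mathbb E[g(Y)^4]=O(n^4)$, so $\mathbb E[g(Y)^2]$ is exponentially small.

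By (16), we can fix $0<\epsilon\le\min\{\delta,1/10\}$ so that $\mathbb E[g(Y_r)]$ is exponentially small, uniformly over $|r-1|\le\epsilon$. By Markov's inequality, outside a negligible event,
$$\int_{1-\epsilon}^{1+\epsilon}r\,\mathbb E[g(Y_r)|X]\,dr\le1 .$$
Integrating (18) then yields
$$\begin{aligned}\mathbb E[F_{1+\epsilon}-F_1|X]&\le-\epsilon(1-\overline v-2\delta)n+1,\\ \mathbb E[F_{1-\epsilon}-F_1|X]&\le\epsilon(1-\underline v+2\delta)n+1 .\end{aligned}\tag{19}$$

*Step 3: The overlap.* Apply (3) to $Z'$ with $t=\pm\epsilon Z$:
$$\log\mathbb E\big[e^{\mp\epsilon Z\cdot Z'}\,\big|\,X,Z\big]=\frac{\epsilon^2|Z|^2}2+F_{1\pm\epsilon}-F_1 .$$
Use (19), the bound $|Z|^2\le2n$, and (17) at $r=1$ and $r=1\pm\epsilon$. Outside a negligible event determined by $(X,Z)$,
$$\mathbb E\big[e^{-\epsilon Z\cdot Z'}\big|X,Z\big]\le e^{1-\epsilon(1-\overline v-5\delta)n},\qquad \mathbb E\big[e^{\epsilon Z\cdot Z'}\big|X,Z\big]\le e^{1+\epsilon(1-\underline v+5\delta)n}.$$
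By the conditional Markov inequality, (15) then fails with conditional probability at most $2e^{1-\epsilon\delta n}$. $\blacksquare$
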